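# A Short Proof of Sparse Recovery and the Oracle Property for Adaptive Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hard thresholding with a decreasing threshold recovers a sparse vector without the bias of a convex regularizer. The main theorem of Lin, Jin and Zhang (2014) states that its iterates stay $2s$-sparse and converge geometrically to the statistical error. In this work, we obtain both conclusions from a single estimate, which is a scalar inequality summed over an index set. The oracle property follows as a corollary. The theorem needs one correction, because it is false for the thresholds printed with it. We rescale the two parameters of the threshold sequence and prove the theorem with its original hypotheses, rate and constants. Explicit examples show why a correction is necessary.

## 1 INTRODUCTION

Convex regularizers shrink large coefficients along with small ones, and non-convex regularizers are a standard remedy (Fan and Li, 2001). Lin, Jin and Zhang (2014), abbreviated LJZ below, proposed proximal gradient descent with the adaptive capped concave quadratic (ACCQ) regularizer. Each iteration is a gradient step followed by hard thresholding. Their main result, Theorem 1, bounds the number of false positives and the recovery error at every iteration. Their Theorem 2 adds selection consistency and convergence to the oracle estimator for strong signals.

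The usual analysis of such methods has two parts. One argument counts the false positives, and a second bounds the error on the enlarged support. The second argument charges for noise on the false positives as well as on the true support, which inflates the constant.

Our proof starts from a different treatment of the false positives. A coordinate outside the true support can cross the threshold only if the optimization error supplies a fixed fraction of its value. Its whole value, noise included, is therefore at most a multiple of the optimization error. This gives one inequality that holds at every coordinate. Summed over the false positives, it proves sparsity. Summed over the whole support, it proves the error bound.

Theorem 1 of LJZ cannot be proved exactly as printed. Their algorithm and their proof outline use different thresholds, and the stated bound fails for both. We keep the algorithm and replace the parameters $(R,\theta)$ of its threshold by $(qR/(2\sqrt s),\ \theta/(1-q))$. No hypothesis is added and no conclusion is weakened. The isometry condition even relaxes from $\delta<1/6$ to $\delta<1/4$. In Theorem 2 we also correct an inverted fraction in the waiting time.

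Section 2 compares our argument with earlier ones. Section 3 states and proves the theorems. Section 4 gives the counterexamples, and Section 5 concludes.

## 2 RELATED WORK

We discuss only iterative thresholding. Blumensath and Davies (2009) and Garg and Khandekar (2009) proved linear convergence when the $s$ largest entries are kept. Sparsity is automatic for that method. With a prescribed threshold, it has to be proved.

Xiao and Zhang (2012) analyzed decreasing soft thresholds. Jin et al. (2013) and Yang et al. (2019) take one step per threshold and use the induction hypothesis that we adopt: at most $s$ false positives, together with a geometric error bound. They prove a counting result first and an error recursion afterwards. The recursion of Yang et al. has the noise term $(1+\sqrt2)\theta\sqrt s$ at noise level $\theta$, whereas the theorem of LJZ requires $2\theta\sqrt s$. The outline in LJZ follows the same plan, through their Theorems 3 and 4. Its details are in a supplement that we have not seen.

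For hard thresholds, Jiao et al. (2017) give a short coordinatewise proof under a mutual coherence condition, which excludes false positives altogether. The case $x\ne0$ of our Lemma 1 is their Lemma 1. Hu et al. (2025) treat a general class of thresholding operators under restricted isometry.

The closest work, and the simplest earlier analysis of this iteration under restricted isometry that we know, is Theorem 1 of Ndaoud (2020). It already avoids the objective function and bounds the error by a multiple of $\sqrt s$ times the threshold, as we do. Its induction estimates the number of false positives, the error on the support and the error off the support separately. It allows a weaker noise condition than ours. However, it assumes a small isometry constant of order $3s$, and its limiting error is $6\theta\sqrt s$ in our notation, so it does not imply the bound of LJZ.

Our contribution is the case $x=0$ of Lemma 1 and the thresholds matched to it. They replace the separate estimates by one, and that estimate gives the required constant directly.

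## 3 SPARSE RECOVERY BY ADAPTIVE HARD THRESHOLDING

We fix the setting, describe the algorithm, state the two theorems and then prove them in full.

### 3.1 BACKGROUND AND NOTATION

We observe $\mathbf y=A\mathbf x_*+\mathbf z$, where $A$ is an $n\times d$ matrix and $\mathbf x_*$ has at most $s\ge1$ non-zero entries. A number $R>0$ with $\|\mathbf x_*\|_2\le R$ is given. As in LJZ, the noise is assumed throughout to satisfy

$$\|\boldsymbol\xi\|_\infty\le\theta,\qquad\text{where}\quad \boldsymbol\xi=\frac1nA^\top\mathbf z,\quad \theta=2\sigma\sqrt{\frac{\log d}{n}}. \tag{1}$$

**Definition 1** (Restricted isometry; Candès and Tao, 2005). *For $\delta>0$, the matrix $A$ is $\delta$-R.I.P. if every $2s$-sparse $\mathbf x$ satisfies*

$$(1-\delta)\|\mathbf x\|_2^2\le\tfrac1n\|A\mathbf x\|_2^2\le(1+\delta)\|\mathbf x\|_2^2 .$$

We assume this from now on. It holds for the constant $\delta=\max\{\delta_{2s},\delta_{s,s}\}$ of LJZ.

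We write $[\mathbf x]_J$ for the restriction of $\mathbf x$ to an index set $J$, and $\lambda_{\min}(\mathbf x)$ for its smallest non-zero magnitude. The supports of $\mathbf x_*$ and of the iterate $\mathbf x_t$ are $S_*$ and $S_t$. The error is $\mathbf h_t=\mathbf x_t-\mathbf x_*$.

Let $B=I-A^\top A/n$. Its principal submatrices of order at most $2s$ have spectral norm at most $\delta$, and hence so does every submatrix with at most $s$ rows and $s$ columns. A submatrix with at most $2s$ rows and $2s$ columns is a $2\times2$ array of such blocks. Its block-diagonal and block-antidiagonal parts each have norm at most $\delta$. This standard splitting (cf. Needell and Tropp, 2009) gives

$$\|[B\mathbf h]_J\|_2\le2\delta\|\mathbf h\|_2\qquad\text{if $\mathbf h$ is $2s$-sparse and } |J|\le2s. \tag{2}$$

### 3.2 THE ALGORITHM AND ITS THRESHOLDS

Let $H_\tau(u)=u$ if $|u|\ge\tau$, and $H_\tau(u)=0$ otherwise. Applied entrywise, this is the ACCQ update of LJZ.

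> **Algorithm 1** Proximal gradient descent with the ACCQ regularizer
>
> Start from $\mathbf x_1=0$. For $t=1,2,\dots$, compute
> $$\widehat{\mathbf x}_t=\mathbf x_t+\tfrac1nA^\top(\mathbf y-A\mathbf x_t),\qquad \mathbf x_{t+1}=H_{\tau_t}(\widehat{\mathbf x}_t).$$

Substituting for $\mathbf y$ gives the familiar decomposition

$$\widehat{\mathbf x}_t=\mathbf x_*+B\mathbf h_t+\boldsymbol\xi. \tag{3}$$

For a shrinking parameter $q\in(0,1)$, the error bound to be proved is

$$\Delta_t=Rq^{t-1}+\frac{2\theta\sqrt s}{1-q}.$$

We choose the threshold proportional to the next error bound:

$$\tau_t=\frac{\Delta_{t+1}}{2\sqrt s}=\theta+\frac{q\Delta_t}{2\sqrt s}=\frac{Rq^t}{2\sqrt s}+\frac{\theta}{1-q}. \tag{4}$$

**Remark 1.** LJZ print $\tau_t=Rq^{t-1}+\theta$ in their algorithm and use $\tau_t=\theta+3\delta\Delta_t/\sqrt s$ in their proof outline. Formula (4) is the first with its two parameters rescaled. It is also the second with $q/2$ in place of $3\delta$.

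### 3.3 MAIN THEORETICAL RESULTS

The first theorem gives sparsity and geometric convergence.

**Theorem 1.** *Let $2\sqrt\delta\le q<1$, and run Algorithm 1 with the thresholds (4). Then, for every $t\ge1$,*

$$|S_t\setminus S_*|\le q^2s<s,\qquad \|\mathbf x_t-\mathbf x_*\|_2\le\Delta_t= Rq^{t-1}+\frac{4\sigma}{1-q}\sqrt{\frac{s\log d}{n}}. \tag{5}$$

LJZ assume

$$6\delta<1,\qquad q=\max\left(3\delta,\ 2\sqrt{\frac{\delta}{1-2\delta}}\right). \tag{6}$$

This choice satisfies $2\sqrt\delta\le q<1$, so (5) contains both conclusions of their Theorem 1.

The second theorem compares the iterates with the estimator that knows the support.

**Definition 2** (Oracle estimator). *The vector $\mathbf x_o$ minimizes $\|\mathbf y-A\mathbf x\|_2$ among vectors supported in $S_*$.*

**Theorem 2.** *Assume (6), let $\mathbf x_*\neq0$ and $\theta>0$, and suppose that*

$$\lambda_{\min}(\mathbf x_*)\ge\frac{4\sigma}{1-\delta}\sqrt{\frac{2\log d}{n}},\qquad s\le\frac{(1-q)^2}{50\delta}\left(2-\frac1{1-\delta}\right). \tag{7}$$

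*Put $t_0=\log_2\left(\frac{\max(R,1)}{\sigma}\sqrt{\frac{n}{\log d}}\right)$. With the thresholds (4), every $t>t_0$ satisfies $S_t=S_*$ and*

$$\|\mathbf x_t-\mathbf x_o\|_2\le\delta^{\,t-t_0}\,\frac{8\sigma}{1-q}\sqrt{\frac{s\log d}{n}}.$$

The conditions (7) are those of LJZ. The rate $\delta$ is smaller than their rate $\sqrt{3\delta/(1-3\delta)}$, so their bound follows.

**Remark 2.** LJZ print $\sqrt{\log d/n}$ in $t_0$. That value of $t_0$ is negative for large $n$, and the theorem would then assert $S_1=S_*$ although $\mathbf x_1=0$.

### 3.4 PROOFS

We begin with the scalar inequality.

**Lemma 1.** *If $x,w,\xi$ are real and $|\xi|\le\theta<\tau$, then*

$$|H_\tau(x+w+\xi)-x|\le\frac{\tau}{\tau-\theta}\,|w|+(\tau+\theta)\,\mathbf 1\{x\ne0\}.$$

*Proof.* The map $H_\tau$ moves a number by at most $\tau$, so the left side is at most $|w|+\theta+\tau$. This settles the case $x\neq0$. If $x=0$, we may assume $|w+\xi|\ge\tau$, since otherwise the left side vanishes. Then $|w|\ge|w+\xi|-\theta\ge(1-\theta/\tau)|w+\xi|$. ∎

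**Proof of Theorem 1.** The claim holds for $\mathbf x_1=0$. Assume it at time $t$, so that $\mathbf h_t$ is $2s$-sparse, and write $\tau=\tau_t$. For any $J$ with $|J|\le2s$, apply Lemma 1 to the entries of (3) in $J$ and use (2):

$$
\begin{aligned}
\|[\mathbf h_{t+1}]_J\|_2&\le\frac{\tau}{\tau-\theta}\,2\delta\Delta_t+(\tau+\theta)\sqrt{|J\cap S_*|}\\
&\le q\tau\sqrt s+(2-q)\,\tau\sqrt{|J\cap S_*|}.
\end{aligned}\tag{8}
$$

The second line uses $4\delta\le q^2$, together with $\tau-\theta=q\Delta_t/(2\sqrt s)$ and $\theta\le(1-q)\tau$ from (4).

First let $J$ consist of $s$ elements of $S_{t+1}\setminus S_*$, or of all of them if there are fewer. Each entry of $[\mathbf h_{t+1}]_J$ has magnitude at least $\tau$, so (8) gives $|J|\le q^2s<s$. Hence $J$ is all of $S_{t+1}\setminus S_*$, which proves the first claim.

We may therefore take $J=S_{t+1}\cup S_*$, and (8) gives $\|\mathbf h_{t+1}\|_2\le2\tau\sqrt s=\Delta_{t+1}$. ∎

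Theorem 2 needs no new induction, because its hypotheses force $q^2s<1$.

**Proof of Theorem 2.** Under (6) we have $q^2=4\delta/(1-2\delta)$. The second condition in (7) then gives

$$q^2s\le\frac{4(1-q)^2}{50(1-\delta)}<\frac{(1-q)^2}{9}.$$

Thus $q\sqrt s<1/3$ and $q<1/4$. By Theorem 1, $S_t\subseteq S_*$ for every $t$.

Let $m=\lfloor t_0\rfloor$. We have $2^{t_0}=2\max(R,1)/\theta$ and $R\ge\lambda_{\min}(\mathbf x_*)\ge2\sqrt2\,\theta$. Hence $m\ge2$ and $Rq^{m-1}\le R\,2^{-m}\le\theta$. For $t\ge m$, (4) and (2) give

$$\tau_t-\theta\le\frac\theta8+\frac\theta3<\frac\theta2,\qquad \|B\mathbf h_t\|_\infty\le2\delta\Delta_t\le q\sqrt s\,(\tau_t-\theta)<\frac\theta6 .$$

By (3), each entry of $\widehat{\mathbf x}_t$ in $S_*$ has magnitude at least $(2\sqrt2-7/6)\theta>3\theta/2>\tau_t$. So $S_{t+1}=S_*$ for all $t\ge m$.

From time $m$ on, the algorithm is therefore plain gradient descent on $S_*$. Let $B_*$ be the principal submatrix of $B$ on $S_*$, whose norm is at most $\delta$. The normal equations for $\mathbf x_o$ give

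$$[\mathbf x_{t+1}-\mathbf x_o]_{S_*}=B_*[\mathbf x_t-\mathbf x_o]_{S_*}\quad(t\ge m),\qquad (I-B_*)[\mathbf x_o-\mathbf x_*]_{S_*}=[\boldsymbol\xi]_{S_*}.$$

For $t>t_0$ it follows that

$$\|\mathbf x_t-\mathbf x_o\|_2\le\delta^{\,t-m}\left(\Delta_m+\frac{\theta\sqrt s}{1-\delta}\right)\le\delta^{\,t-t_0}\,\frac{4\theta\sqrt s}{1-q},$$

where we used $Rq^{m-1}\le\theta$ and $\delta\le q$. ∎

**Remark 3.** The proof of Theorem 1 also covers the thresholds in the outline of LJZ. Suppose that $|S_t\setminus S_*|\le s$, that $\|\mathbf h_t\|_2\le D$ with $D>0$, and that $\tau=\theta+3\delta D/\sqrt s$. The first line of (8) holds with $D$ in place of $\Delta_t$, and its first term equals $\frac23\tau\sqrt s$. The same two choices of $J$ give

$$|S_{t+1}\setminus S_*|\le\tfrac49s,\qquad \|\mathbf h_{t+1}\|_2\le5\delta D+\tfrac{16}3\,\sigma\sqrt{\frac{s\log d}{n}}.$$

Under (6) we have $q\ge6\delta$, because $(1-6\delta)(1-3\delta)\ge0$. So this is the recursion of their Theorem 4 with $16/3$ in place of $4$. Section 4.2 shows that $4$ is not valid for these thresholds.

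## 4 COUNTEREXAMPLES

All the examples use one design. Split $d=s+k$ coordinates into a set $S_*$ of size $s$ and a set $K$ of size $k$. Let $\mathbf u$ and $\mathbf v$ be their indicator vectors, normalized to unit length. Put

$$n=d,\qquad A=\sqrt n\,\big(I+\delta(\mathbf u\mathbf v^\top+\mathbf v\mathbf u^\top)\big)^{1/2},\qquad \mathbf x_*=R\mathbf u,$$

with $\delta,q$ as in (6) and $\theta>0$. The matrix $B$ has norm $\delta$, so both the isometry and the orthogonality conditions of LJZ hold. Since $A$ is invertible, every $\boldsymbol\xi$ arises from some $\mathbf z$. Whenever $\mathbf x_t=0$,

$$\widehat{\mathbf x}_t=R\mathbf u+\delta R\mathbf v+\boldsymbol\xi. \tag{9}$$

### 4.1 THE THRESHOLDS IN THE PRINTED ALGORITHM

**The initial scale is too large.** Let $k=s\ge2$ and $\tau_t=Rq^{t-1}+\theta$, and take any noise satisfying (1). The entries of (9) have magnitude at most $R/\sqrt s+\theta$. Hence $\mathbf x_{t+1}=0$ as long as $q^{t-1}>1/\sqrt s$, and in particular for $t=1$. The error is then $R$, which exceeds $\Delta_{t+1}$ when $R$ is large.

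**The limit is too small.** Let $R=2\theta\sqrt s$, and let $\boldsymbol\xi$ equal $-\theta$ on $S_*$ and $\theta$ on $K$. The entries of (9) become

$$\theta\ \text{ on } S_*,\qquad \big(1+2\delta\sqrt{s/k}\big)\,\theta\ \text{ on } K. \tag{10}$$

Take $k=s+1$ and any thresholds with $\tau_t>\theta$ and $\tau_t\to\theta$. The first non-zero iterate has support $K$, so it has $s+1$ false positives. Rescaling $R$ alone therefore does not repair the theorem.

### 4.2 THE THRESHOLDS IN THE PROOF OUTLINE

Use (10) with $s=64$, $k=1$ and $\delta=10^{-8}$. Then $R=16\theta$, $q<3\cdot10^{-4}$ and $\Delta_1<33\theta$. Let $\tau_1=\theta+3\delta D/\sqrt s$ for any initial error bound $D\in[R,\Delta_1]$, so that $\theta<\tau_1<(1+13\delta)\theta$.

The first step sets all of $S_*$ to zero and keeps the entry $(1+16\delta)\theta$ in $K$. Consequently

$$\|\mathbf x_2-\mathbf x_*\|_2>\sqrt{257}\,\theta>16.03\,\theta,\qquad\text{while}\qquad \Delta_2=16\theta\left(q+\frac1{1-q}\right)<16.01\,\theta .$$

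So under (1), the error bound of LJZ fails for these thresholds as well. By Remark 3, only the constant is affected in this case.

## 5 CONCLUSION

With corrected thresholds, the recovery theorem of LJZ follows from the single estimate (8), applied to two index sets. The same estimate excludes all false positives under the hypotheses of their oracle theorem, which then reduces to gradient descent on the true support. We have kept their restriction on $s$ in (7), and we have not tried to optimize the condition $\delta<1/4$.
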